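# Near-minimax reconstruction by the proximal gradient algorithm with an adjoint mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistical accuracy of the proximal gradient algorithm when the adjoint of the forward operator $H$ is replaced by another operator. We consider finite-dimensional linear inverse problems with white Gaussian noise of known level $\sigma$ and an arbitrary compact, possibly nonconvex, class of signals with minimax mean squared error $R(\sigma)$. We prove that there are an explicit unmatched backprojector and a *convex* penalty for which the algorithm converges to an estimate with worst-case error at most $\int_0^1R(\sigma/\sqrt t)\,dt$, up to an arbitrarily small slack. This is minimax within a logarithmic factor on every star-shaped class, and it preserves every rate $\sigma^{2p}$, $p<1$, within the factor $1/(1-p)$. The mismatch is essential: in dimension three, there are star-shaped classes on which, with the exact adjoint, every convex penalty loses a factor of order $\operatorname{cond}(H)^2$. Our backprojector is ill-conditioned, and we show that this is unavoidable for an invertible backprojector chosen before the class. The penalty depends on the class and is not claimed to be efficiently computable.

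## 1. Introduction

Many imaging tasks amount to estimating a signal $x$ in a known set $\mathcal C\subset\mathbb R^N$ from

$$y=Hx+\sigma b, \tag{1}$$

where $H\in\mathbb R^{M\times N}$ is nonzero, $b$ is a standard Gaussian vector and $\sigma>0$. A common estimate minimizes the sum of a least-squares term and a convex penalty $g$. It can be computed by the proximal gradient algorithm (PGA), which applies $H$ and its adjoint $H^*$ at each iteration.

In tomography, $H^*$ is often replaced by another backprojector $K$ [2, 3]. Chouzenoux, Pesquet, Riddell, Savanier and Trousset [1] gave conditions under which PGA still converges, and bounded the distance from its limit to the matched solution. Other splitting methods were treated later [4–6]. These analyses take the matched solution as the reference. The introduction of [1] also asks whether an unmatched pair gives worse reconstructions than a matched one. To answer this, both must be compared with the true signal.

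The natural benchmark is the minimax risk over $\mathcal C$. Convex methods are known to attain it, up to constants or logarithms, on particular convex classes: Besov balls [7], functions of bounded variation [8], and ellitopes or spectratopes [9]. For sparse signals, lower bounds are known for seminorm penalties [10], for separable penalties [11], and for convex penalties under random designs [12, 13]. We know of no result in this literature showing that convex regularization is nearly optimal for a general operator and a general nonconvex class.

We show that it is, provided the backprojector may be unmatched, and that it is not otherwise. Our contributions are:

- an explicit backprojector, depending only on $H$, the signal-to-noise ratio and a tolerance, such that every compact class admits a convex penalty whose reconstruction error is bounded by an average of minimax risks at higher noise levels (Theorem 3.7);
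- minimax optimality within a logarithm on all compact star-shaped classes, including bounded sets of sparse vectors or low-rank matrices, with no assumption on $H$ (Corollary 3.8);
- a three-dimensional example in which, with the exact adjoint, no convex penalty improves on the unregularized inverse by more than a constant factor, whereas a mismatched PGA gains a factor of order $\operatorname{cond}(H)^2$ (Theorem 4.1).

These results concern a mismatch that is chosen on purpose. They do not say that an arbitrary mismatch is harmless.

Several ideas come from earlier work. Lemma 3.3 combines Caffarelli's contraction theorem [14, 15] with the determinant inequality from Talagrand's proof of his transport inequality [16], and we claim no novelty for it. Links between transport maps, mutual information and integrated mean squared error in the case $H=\mathrm{Id}$ are studied in [19, 20]. Lemma 3.4 rests on the identity of Guo, Shamai and Verdú [17]. The principle that widely separated weights turn gradient maps into triangular maps is due to Carlier, Galichon and Santambrogio [18].

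Section 2 fixes the notation. Section 3 proves the upper bounds, Section 4 gives the example, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation and mathematical background

Norms are Euclidean or spectral. We write $H^\#$ for the pseudo-inverse of $H$, and $x^0$ for the projection of $x$ onto $\operatorname{Ker}H$. The proper lower semicontinuous convex functions on a Euclidean space $V$ form the class $\Gamma_0(V)$.

A map is the proximity operator of such a function if and only if it is nonexpansive and is the gradient of a convex function [21]. Let $\mathcal P_\varrho(V)$ be the set of proximity operators with values in the closed ball of center $0$ and radius $\varrho$. This set is convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence.

The risk of a Borel estimator $\Psi$ is

$$\mathsf r_\sigma(\Psi,x)=\mathbb E\|\Psi(Hx+\sigma b)-x\|^2 .$$

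For a nonempty compact set $\mathcal C$ and a probability measure $\pi$ on it, the minimax and Bayes risks are

$$R_{\mathcal C}(\sigma)=\inf_\Psi\sup_{x\in\mathcal C}\mathsf r_\sigma(\Psi,x),\qquad R_\pi(\sigma)=\inf_\Psi\int \mathsf r_\sigma(\Psi,x)\,d\pi(x).$$

Both are nondecreasing in $\sigma$, and $R_\pi\le R_{\mathcal C}$. Mutual information is denoted by $I$, and logarithms are natural. We use two published results.

**(F1)** Let $p=e^{-U}$ be a smooth probability density on $\mathbb R^d$ with finite second moment and $\nabla^2U\preceq\mathrm{Id}$. There is a convex function whose gradient $T$ is nonexpansive and maps $p$ to the standard Gaussian density $\phi$. Moreover, $p=(\phi\circ T)\det\nabla T$ almost everywhere. See [14], [15, Theorem 1] and [22, Theorems 2.12 and 4.8].

**(F2)** If $z$ is a bounded random vector independent of $b$, and $\nu>0$, then [17]

$$2\nu^2 I(z;z+\nu b)=\int_0^1\mathbb E\big\|z-\mathbb E[z\mid z+\nu b/\sqrt t\,]\big\|^2dt .$$

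### 2.2. Proximal gradient algorithm with an unmatched backprojector

For $g\in\Gamma_0(\mathbb R^N)$, $\kappa\ge0$, $\gamma>0$ and $K\in\mathbb R^{N\times M}$, the unrelaxed algorithm of [1] is

$$x_{n+1}=\operatorname{prox}_{\gamma g}\big((1-\gamma\kappa)x_n-\gamma K(Hx_n-y)\big). \tag{2}$$

Its fixed points $\tilde x$ are the solutions to

$$K(y-H\tilde x)\in\partial g(\tilde x)+\kappa\tilde x. \tag{3}$$

Suppose that $\kappa=0$ and $K=H^*W$, with $W$ symmetric and $0\preceq W\preceq\mathrm{Id}$. Then (3) characterizes the minimizers of

$$v\mapsto\tfrac12\langle Hv-y,W(Hv-y)\rangle+g(v). \tag{4}$$

If (4) has a unique minimizer, then (2) converges to it for every $x_0$ and every $\gamma\in\,]0,2/\|H\|^2[$. See [24] or [1, Proposition 3.15 and Remark 3.16].

## 3. Risk analysis with an adjoint mismatch

### 3.1. Mismatched algorithm

**Notation 3.1.** Let $s_1\ge\dots\ge s_r>0$ be the nonzero singular values of $H$, and set $\operatorname{cond}(H)=s_1/s_r$. Split $\{1,\dots,r\}$ into consecutive nonempty intervals $G_1,\dots,G_J$. Let $\Pi_j$ be the orthogonal projection onto the span $V_j$ of the left singular vectors indexed by $G_j$. For $\theta\in\,]0,1]$, define

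$$W_\theta=\sum_{j=1}^J\theta^{j-1}\Pi_j,\qquad K_\theta=H^*W_\theta,\qquad q_j=\max_{i\in G_j}s_i^{-2},\qquad \lambda=\max_j\max_{i,i'\in G_j}\frac{s_i^2}{s_{i'}^2}.$$

For $y\in\mathbb R^M$, write $y_j=\Pi_jy$ and $y_{<j}=(y_1,\dots,y_{j-1})$, and define $y_{\ge j}$ similarly.

Grouping equal singular values gives $\lambda=1$. Grouping the $s_i^2$ dyadically gives $\lambda\le2$ and $J\le1+2\log_2\operatorname{cond}(H)$. In all cases $q_1\le\dots\le q_J$, and

$$\|x-x^0\|^2\le\sum_jq_j\|\Pi_jHx\|^2\le\lambda\|x-x^0\|^2\qquad(x\in\mathbb R^N). \tag{5}$$

The component of $y$ orthogonal to $\operatorname{ran}H$ is independent noise. We discard it throughout this section.

**Definition 3.2.** A *triangular estimator* with bounds $(\varrho,\varrho_0)$ is a map

$$\Psi(y)=H^\#\sum_{j=1}^JP_j(y_{<j},y_j)+F(y).$$

Here each $P_j$ is Borel, $P_j(\omega,\cdot)\in\mathcal P_\varrho(V_j)$ for every $\omega$, and $F:\operatorname{ran}H\to\operatorname{Ker}H$ is Borel with $\|F\|\le\varrho_0$.

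Each block is thus denoised by a proximity operator, which may depend in any way on the better observed blocks. We first show that such estimators are nearly optimal. We then realize them, approximately, as limits of (2).

### 3.2. Properties of triangular estimators

**Lemma 3.3.** Let $\nu,\varrho_1,\varepsilon>0$, and set $\varrho=(1+2/\varepsilon)\varrho_1$. Let $z$ be a random vector in $\mathbb R^d$, independent of $b$, with $\|z\|\le\varrho_1$. There exists $P\in\mathcal P_\varrho(\mathbb R^d)$ such that

$$\mathbb E\|P(z+\nu b)-z\|^2\le2(1+\varepsilon)^2\nu^2I(z;z+\nu b).$$

*Proof:* By scaling, assume that $\nu=1$. The density $p=e^{-U}$ of $y=z+b$ satisfies $\nabla^2U(y)=\mathrm{Id}-\operatorname{Cov}(z\mid y)\preceq\mathrm{Id}$. Let $T$ be given by (F1).

Since $0\preceq\nabla T\preceq\mathrm{Id}$ almost everywhere, $P_0=\mathrm{Id}-T$ equals $\operatorname{prox}_h$ for some $h\in\Gamma_0(\mathbb R^d)$. We have $P_0(y)-z=b-T(y)$, and both $b$ and $T(y)$ are standard Gaussian. Gaussian integration by parts and the inequality $1-t\le-\log t$ give

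$$\mathbb E\|P_0(y)-z\|^2=2\,\mathbb E\operatorname{tr}\big(\mathrm{Id}-\nabla T(y)\big)\le-2\,\mathbb E\log\det\nabla T(y).$$

By (F1), the right-hand side is $2\big(\mathbb E\log\phi(b)-\mathbb E\log p(y)\big)=2I(z;y)$.

Let $P$ be the proximity operator of $h$ plus the indicator function of the ball of radius $\varrho$. If this ball does not meet $\operatorname{dom}h$, set $P=0$. When $\|P_0(y)\|\le\varrho$, we have $P(y)=P_0(y)$. Otherwise,

$$\|P(y)-z\|\le\varrho+\varrho_1=(1+\varepsilon)(\varrho-\varrho_1)\le(1+\varepsilon)\|P_0(y)-z\|.\qquad\square$$

The next lemma explains why the blocks are ordered by decreasing singular value.

**Lemma 3.4.** Let $x$ have a compactly supported law $\pi$ and be independent of $b$. Set $z=Hx$, $y=z+\nu b$ and $I_j=I(z_j;y_j\mid y_{<j})$. Then

$$2\nu^2\sum_jq_jI_j+\mathbb E\big\|x^0-\mathbb E[x^0\mid y]\big\|^2\le\lambda\int_0^1R_\pi(\nu/\sqrt t)\,dt. \tag{6}$$

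*Proof:* For $t\in\,]0,1]$, set

$$\xi_t=x-\mathbb E[x\mid z+\nu b/\sqrt t\,],\qquad m_k(t)=\mathbb E\|\Pi_kH\xi_t\|^2 .$$

Then $\mathbb E\|\xi_t\|^2=R_\pi(\nu/\sqrt t)$.

The noise blocks are independent, so $I_k=I(x;y_k\mid y_{<k})$. The chain rule yields

$$\sum_{k\ge j}I_k=I(x;y_{\ge j}\mid y_{<j})=I(z_{\ge j};y_{\ge j}\mid y_{<j}).$$

Applying (F2) conditionally on $y_{<j}$ gives

$$2\nu^2\sum_{k\ge j}I_k=\int_0^1\mathbb E\Big\|z_{\ge j}-\mathbb E\big[z_{\ge j}\mid y_{<j},\,z_{\ge j}+\nu b_{\ge j}/\sqrt t\,\big]\Big\|^2dt .$$

Adding independent noise of variance $\nu^2(1/t-1)$ to $y_{<j}$ turns the conditioning variables into an observation of $z$ at noise level $\nu/\sqrt t$. The integrand is therefore at most $\sum_{k\ge j}m_k(t)$.

Multiply by $q_j-q_{j-1}\ge0$, with $q_0=0$, and sum over $j$. By (5),

$$2\nu^2\sum_kq_kI_k\le\int_0^1\sum_kq_km_k(t)\,dt\le\lambda\int_0^1\mathbb E\|\xi_t-\xi_t^0\|^2dt .$$

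Finally, $\mathbb E\|\xi_1^0\|^2\le\mathbb E\|\xi_t^0\|^2$ for $t\le1$, and $\lambda\ge1$. Adding these bounds proves (6). $\square$

**Proposition 3.5.** Let $\mathcal C$ be nonempty and compact, and let $\nu,\varepsilon>0$. Choose $\varrho_1>0$ with $\varrho_1\ge\max_{\mathcal C}\|Hx\|$. Set $\varrho=(1+2/\varepsilon)\varrho_1$ and $\varrho_0=\max_{\mathcal C}\|x\|$.

(i) For every probability measure $\pi$ on $\mathcal C$, some triangular estimator with bounds $(\varrho,\varrho_0)$ satisfies

$$\int\mathsf r_\nu(\Psi,x)\,d\pi(x)\le(1+\varepsilon)^2\lambda\int_0^1R_\pi(\nu/\sqrt t)\,dt .$$

(ii) For every $\eta>0$, some triangular estimator with the same bounds satisfies

$$\max_{x\in\mathcal C}\mathsf r_\nu(\Psi,x)\le(1+\varepsilon)^2\lambda\int_0^1R_{\mathcal C}(\nu/\sqrt t)\,dt+\eta .$$

*Proof:* (i): Use the notation of Lemma 3.4. Given $y_{<j}=\omega$, the vector $z_j$ is bounded by $\varrho_1$ and is independent of $b_j$.

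The conditional risk $\mathbb E[\|P(y_j)-z_j\|^2\mid y_{<j}=\omega]$ is Borel in $\omega$ and continuous in $P$ on the compact metrizable set $\mathcal P_\varrho(V_j)$. It therefore has a Borel selection of minimizers $P_j(\omega,\cdot)$ [23, Theorem 18.19]. Applying Lemma 3.3 for each $\omega$ and averaging, we obtain

$$\mathbb E\|P_j(y_{<j},y_j)-z_j\|^2\le2(1+\varepsilon)^2\nu^2I_j .$$

Take $F(y)=\mathbb E[x^0\mid y]$. The first inequality in (5), followed by (6), gives the claim.

(ii): Let $\Lambda+\eta$ be the stated bound. Triangular estimators with the given bounds form a convex set. Their risks are convex in $\Psi$ and continuous in $x$. Hence the continuous functions on $\mathcal C$ that dominate some $\mathsf r_\nu(\Psi,\cdot)$ form a convex set $\mathcal U$.

If (ii) fails, $\mathcal U$ is disjoint from the open convex set $\{f:\max f<\Lambda+\eta\}$. The Hahn–Banach and Riesz theorems provide a nonzero measure separating the two sets. It is nonnegative, because $\mathcal U$ is stable under addition of nonnegative functions. After normalization, we get a probability measure $\pi$ with $\int f\,d\pi\ge\Lambda+\eta$ for every $f\in\mathcal U$. This contradicts (i), since $R_\pi\le R_{\mathcal C}$. $\square$

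### 3.3. Fixed points

A triangular estimator need not be monotone, or even continuous. Nevertheless, after a small Gaussian smoothing, it is close to the fixed point map of a mismatched PGA.

**Proposition 3.6.** There is an absolute constant $c_0>0$ with the following property. Let $\varrho\ge1$, let $\delta,\tau\in\,]0,1]$, and let

$$0<\theta\le c_0\,\frac{\delta^4\tau^4}{r^2\varrho^8}. \tag{7}$$

For every triangular estimator $\Psi$ with bounds $(\varrho,\varrho_0)$, there exists $g\in\Gamma_0(\mathbb R^N)$ such that (4), with $W=W_\theta$, has a unique minimizer $\tilde x(y)$ for every $y$. The map $\tilde x$ is continuous and, whenever $\|Hx\|\le\varrho$,

$$\mathsf r_1(\tilde x,x)^{1/2}\le\mathsf r_{\sqrt{1+\tau^2}}(\Psi,x)^{1/2}+2\delta/s_r. \tag{8}$$

*Proof:* We work in $\operatorname{ran}H$, where $W=W_\theta$ is invertible. The symbols $\nabla_j$ and $\nabla^2_{jj}$ denote derivatives with respect to $y_j$.

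*Step 1: smoothing.* Let $e_j(\omega,\cdot)$ be the convex potential of $P_j(\omega,\cdot)$ that vanishes at $0$. Then $|e_j(y)|\le\varrho\|y_j\|$. Let $b'$ be an independent standard Gaussian vector, and set

$$f_j(y)=\mathbb E\,e_j(y+\tau b'),\qquad \bar P_j(y)=\mathbb E\,P_j(y+\tau b'),\qquad \bar F(y)=\mathbb E\,F(y+\tau b').$$

The function $f_j$ is smooth and depends only on $y_1,\dots,y_j$. It satisfies

$$\nabla_jf_j=\bar P_j,\qquad\|\bar P_j\|\le\varrho,\qquad0\preceq\nabla^2_{jj}f_j\preceq\mathrm{Id}.$$

For a unit vector $v$, differentiating the Gaussian kernel gives

$$\partial_vf_j=\tau^{-1}\mathbb E\big[e_j(y+\tau b')\langle v,b'\rangle\big],\qquad \partial_v^2f_j=\tau^{-2}\mathbb E\big[e_j(y+\tau b')(\langle v,b'\rangle^2-1)\big].$$

With $m=\varrho(\|y_j\|+\sqrt r)$, the Cauchy–Schwarz inequality yields

$$|f_j|\le m,\qquad\|\nabla f_j\|\le m/\tau,\qquad\|\nabla^2f_j\|\le\sqrt2\,m/\tau^2. \tag{9}$$

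Set $\bar P=\sum_j\bar P_j$ and $\bar\Psi=H^\#\bar P+\bar F$. By Jensen's inequality,

$$\mathsf r_1(\bar\Psi,x)\le\mathsf r_{\sqrt{1+\tau^2}}(\Psi,x). \tag{10}$$

*Step 2: truncation.* Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[4,+\infty[$. For $\ell>0$, the function $\chi_j(y)=\chi_0(\|y_j\|^2/\ell^2)$ satisfies $\|\nabla\chi_j\|\le C_0/\ell$ and $\|\nabla^2\chi_j\|\le C_0/\ell^2$, where $C_0\ge1$ is absolute. Choose

$$\alpha=\frac{\delta}{11\varrho\sqrt r},\qquad\ell=\frac{5C_0\varrho}{\alpha},\qquad B=\frac{5\varrho\ell}{\tau^2}.$$

With $c_0=(24200\,C_0)^{-2}$, condition (7) reads $\theta\le(\alpha/8B)^2$.

We have $\ell\ge55C_0\sqrt r$, so $m\le3\varrho\ell$ on the support of $\chi_j$. The product rule and (9) give

$$\|\nabla(\chi_jf_j)\|\le B,\qquad\|\nabla^2(\chi_jf_j)\|\le B,\qquad\|\nabla^2_{jj}(\chi_jf_j)-\chi_j\nabla^2_{jj}f_j\|\le\frac{5C_0\varrho}{\ell}=\alpha .$$

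Define $\varphi_j=(1-4\alpha)\chi_jf_j+\alpha\|y_j\|^2$. Then

$$\alpha\,\mathrm{Id}\preceq\nabla^2_{jj}\varphi_j\preceq(1-\alpha)\mathrm{Id}. \tag{11}$$

Furthermore,

$$\nabla_j\varphi_j-\bar P_j=-4\alpha\bar P_j+2\alpha y_j+(1-4\alpha)\big((\chi_j-1)\bar P_j+f_j\nabla\chi_j\big).$$

The last term vanishes if $\|y_j\|\le\ell$. Otherwise its norm is at most $4C_0\varrho\le\alpha\|y_j\|$. Hence

$$\|\nabla_j\varphi_j-\bar P_j\|\le4\alpha\varrho+3\alpha\|y_j\|. \tag{12}$$

*Step 3: convexity.* Set $\varphi=\sum_j\theta^{j-1}\varphi_j$ and $\|v\|_W^2=\langle v,Wv\rangle$. Since $\theta\le1/4$,

$$\sum_j\theta^{j-1}\|v_{<j}\|^2\le2\theta\|v\|_W^2 .$$

It follows from this and the Cauchy–Schwarz inequality that

$$\Big|\langle v,\nabla^2\varphi\,v\rangle-\sum_j\theta^{j-1}\langle v_j,\nabla^2_{jj}\varphi_j\,v_j\rangle\Big|\le B\sum_j\theta^{j-1}\big(2\|v_j\|\|v_{<j}\|+\|v_{<j}\|^2\big)\le4B\sqrt\theta\,\|v\|_W^2 .$$

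Because $4B\sqrt\theta\le\alpha/2$, (11) implies

$$\tfrac\alpha2W\preceq\nabla^2\varphi\preceq(1-\tfrac\alpha2)W .$$

Thus $Q=W^{-1}\nabla\varphi$ is a smooth diffeomorphism of $\operatorname{ran}H$. Let $\varphi^*$ be the convex conjugate of $\varphi$, and define

$$\psi(z)=\varphi^*(Wz)-\tfrac12\|z\|_W^2 .$$

Then $\nabla^2\psi\succeq\frac\alpha2W$. Up to a constant, $\frac12\|z-y\|_W^2+\psi(z)$ equals $\varphi^*(Wz)-\langle Wz,y\rangle$. Its unique minimizer is therefore $z=Q(y)$.

The blocks of $Q$ are

$$Q_j=\nabla_j\varphi_j+\sum_{k>j}\theta^{k-j}\nabla_j\varphi_k,$$

and the last sum has norm at most $2\theta B\le\alpha$. Using (12) and $J\le r$, we get

$$\|Q(y)-\bar P(y)\|\le5\alpha\varrho\sqrt r+3\alpha\|y\| .$$

If $y=Hx+b$ with $\|Hx\|\le\varrho$, then $\|y\|_{L^2}\le2\varrho\sqrt r$. Consequently,

$$\|Q(y)-\bar P(y)\|_{L^2}\le11\alpha\varrho\sqrt r=\delta. \tag{13}$$

*Step 4: the nullspace.* Let $\zeta$ be smooth and compactly supported, with values in $[0,1]$, and equal to $1$ on the image under $Q$ of a large ball centered at $0$. Set $G=\zeta\cdot(\bar F\circ Q^{-1})$. This map is smooth, compactly supported and bounded by $\varrho_0$. If the ball is large enough, then

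$$\|G(Q(y))-\bar F(y)\|_{L^2}\le\delta/s_r \tag{14}$$

for $y=Hx+b$, uniformly over $\|Hx\|\le\varrho$. For $\beta>0$, define

$$g(v)=\begin{cases}\psi(Hv)+\frac\beta2\|v^0-G(Hv)\|^2&\text{if }\|v^0\|\le\varrho_0,\\+\infty&\text{otherwise.}\end{cases}$$

Use $(z,v^0)=(Hv,v^0)$ as coordinates. On $\operatorname{dom}g$, the second derivative of $\frac12\|v^0-G(z)\|^2$ in a direction $(u,u^0)$ is at least $-2\varrho_0\sup\|\nabla^2G\|\,\|u\|^2$. Since $\psi$ is strongly convex, $g\in\Gamma_0(\mathbb R^N)$ for small $\beta$.

For fixed $z$, the term containing $\beta$ has minimum $0$, attained only at $v^0=G(z)$. The unique minimizer of (4) is thus

$$\tilde x(y)=H^\#Q(y)+G(Q(y)).$$

By (13) and (14), $\|\tilde x(y)-\bar\Psi(y)\|_{L^2}\le2\delta/s_r$. Together with (10), this proves (8). $\square$

### 3.4. Optimality result

**Theorem 3.7.** There is an absolute constant $c>0$ with the following property. Let $\mathcal C\subset\mathbb R^N$ be nonempty and compact. Let $\sigma>0$, $\varepsilon\in\,]0,1]$ and $\rho\ge\max_{\mathcal C}\|Hx\|/\sigma$, and choose

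$$0<\theta\le\frac{c\,\varepsilon^{14}}{r^2\operatorname{cond}(H)^4(1+\rho)^8}. \tag{15}$$

Then there exists $g\in\Gamma_0(\mathbb R^N)$ such that the following hold.

(i) For $K=K_\theta$, $\kappa=0$, $\gamma\in\,]0,2/\|H\|^2[$ and every $y$ and $x_0$, Algorithm (2) converges to its unique fixed point $\tilde x(y)$.

(ii) This fixed point satisfies

$$\max_{x\in\mathcal C}\mathbb E\|\tilde x(Hx+\sigma b)-x\|^2\le(1+\varepsilon)\lambda\int_0^1R_{\mathcal C}\Big(\frac\sigma{\sqrt t}\Big)dt+\frac{\varepsilon\sigma^2}{\|H\|^2}. \tag{16}$$

For any probability measure $\pi$ on $\mathcal C$, the same statement holds, with a penalty depending on $\pi$, when the maximum is replaced by the $\pi$-average and $R_{\mathcal C}$ by $R_\pi$.

*Proof:* A penalty $g$ for $\mathcal C/\sigma$ at noise level $1$ gives the penalty $\sigma^2g(\cdot/\sigma)$ for $\mathcal C$ at level $\sigma$. We may thus assume that $\sigma=1$. Set

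$$\varepsilon_1=\varepsilon/10,\qquad\tau^2=\varepsilon_1,\qquad\nu^2=1+\varepsilon_1,\qquad\Lambda=\lambda\int_0^1R_{\mathcal C}(1/\sqrt t)\,dt .$$

A change of variables gives $\lambda\int_0^1R_{\mathcal C}(\nu/\sqrt t)\,dt\le\nu^2\Lambda$.

Apply Proposition 3.5(ii) with tolerance $\varepsilon_1$, $\varrho_1=1+\rho$ and $\eta=\varepsilon_1^2/s_1^2$. We obtain a triangular estimator $\Psi$, with $1\le\varrho\le3(1+\rho)/\varepsilon_1$, such that

$$\max_{\mathcal C}\mathsf r_\nu(\Psi,x)\le(1+\varepsilon_1)^3\Lambda+\varepsilon_1^2/s_1^2 .$$

Take $\delta=\varepsilon_1/\operatorname{cond}(H)$. For small enough $c$, (15) implies (7), so Proposition 3.6 provides $g$. Assertion (i) follows from Section 2.2. By (8), for every $x\in\mathcal C$,

$$\mathsf r_1(\tilde x,x)^{1/2}\le\big((1+\varepsilon_1)^3\Lambda\big)^{1/2}+3\varepsilon_1/s_1 .$$

Using $(u+v)^2\le(1+\varepsilon_1)u^2+(1+1/\varepsilon_1)v^2$, we conclude that

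$$\mathsf r_1(\tilde x,x)\le(1+\varepsilon_1)^4\Lambda+9\varepsilon_1(1+\varepsilon_1)/s_1^2\le(1+\varepsilon)\Lambda+\varepsilon/s_1^2 .$$

For the last statement, use Proposition 3.5(i) and take the $L^2(\pi)$ norm in (8). $\square$

Now group equal singular values, so that $\lambda=1$. Let $R^{\rm mis}_{\mathcal C}(\sigma)$ be the infimum of $\sup_{\mathcal C}\mathsf r_\sigma(\tilde x,x)$ over all pairs $(\theta,g)$ for which Theorem 3.7(i) holds. Letting $\varepsilon\to0$ in (16) gives

$$R_{\mathcal C}(\sigma)\le R^{\rm mis}_{\mathcal C}(\sigma)\le\int_0^1R_{\mathcal C}(\sigma/\sqrt t)\,dt. \tag{17}$$

**Corollary 3.8.** Let $\mathcal C$ be compact, with at least two points.

(i) If $\mathcal C$ is star-shaped about $x_*$ and $D=\max_{\mathcal C}\|x-x_*\|$, then

$$R^{\rm mis}_{\mathcal C}(\sigma)\le R_{\mathcal C}(\sigma)\Big(1+\log\frac{D^2}{R_{\mathcal C}(\sigma)}\Big).$$

(ii) If $p\in[0,1[$ and $R_{\mathcal C}(\sigma')\le A\sigma'^{\,2p}$ for all $\sigma'\ge\sigma$, then

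$$R^{\rm mis}_{\mathcal C}(\sigma)\le\frac{A\sigma^{2p}}{1-p}.$$

*Proof:* (i): Let $y=Hx+\sigma b/\sqrt t$ with $t\le1$. Then $Hx_*+\sqrt t\,(y-Hx_*)$ is an observation, at level $\sigma$, of the point $x_*+\sqrt t\,(x-x_*)\in\mathcal C$. Estimating this point and rescaling shows that $R_{\mathcal C}(\sigma/\sqrt t)\le R_{\mathcal C}(\sigma)/t$.

The constant estimator $x_*$ gives $R_{\mathcal C}\le D^2$. Integrating $\min\{D^2,R_{\mathcal C}(\sigma)/t\}$ in (17) proves the bound.

(ii): Integrate $A\sigma^{2p}t^{-p}$ in (17). $\square$

**Remark 3.9.** These bounds contain no explicit factor depending on the dimension or on the conditioning of $H$. For example, (i) applies to $\{x:\|x\|_0\le k,\ \|x\|\le D\}$ with an arbitrary matrix $H$. This has no implication for the computational complexity of sparse recovery, since we do not bound the cost of evaluating $\operatorname{prox}_{\gamma g}$ or the number of iterations.

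## 4. Example: a class on which the exact adjoint fails

### 4.1. Problem statement

Let $\sigma=1$ and $H=\operatorname{diag}(1,1,s)$ with $s\in\,]0,1]$. The unregularized inverse $H^{-1}y$ has risk $2+s^{-2}$ at every signal.

Fix any invertible matrix $K$, for instance $H^*$. Let $(\mathbf e_1,\mathbf e_2,\mathbf e_3)$ be the canonical basis, and set

$$\mu=\|K\|\|K^{-1}\|,\qquad d=(K^*)^{-1}\mathbf e_3,\qquad f=\frac{6\|K\|}{s^2},\qquad a=10f\|d\|,\qquad n=\Big\lceil\frac{60\mu}s\Big\rceil .$$

With $\epsilon_k=(-1)^k$, consider a long zigzag and the segments joining its vertices to the origin:

$$x_k=na\,\mathbf e_1+ka\,\mathbf e_2+\epsilon_kfd,\qquad\mathcal C_K=\{tx_k:\ 0\le t\le1,\ k=0,\dots,n\}.$$

This class is compact and star-shaped about $0$. Its radius is at most $2na\le10^4\mu^2s^{-3}$.

### 4.2. Results

**Theorem 4.1.**

(i) Let $A$ be any monotone operator on $\mathbb R^3$. Let $\tilde x$ be a Borel map with $K(y-H\tilde x(y))\in A\tilde x(y)$ for almost every $y$. Then

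$$\sup_{x\in\mathcal C_K}\mathsf r_1(\tilde x,x)>\frac1{8s^2}.$$

By (3), this applies to fixed points of (2) for every $g\in\Gamma_0(\mathbb R^3)$ and $\kappa\ge0$.

(ii) We have $R_{\mathcal C_K}(1)\le4$. For every sufficiently small $\theta>0$, there is a convex penalty for which (2), with backprojector $\operatorname{diag}(1,1,\theta s)$, $\kappa=0$ and $\gamma\in\,]0,2[$, converges to an estimate with risk at most $5$ on $\mathcal C_K$.

*Proof:* (i): Suppose that the risk is at most $1/(8s^2)$ at every $x_k$. Let $(b_1,b_2,b_3)$ be standard Gaussian, and set

$$b^k=(b_1,b_2,-\epsilon_k|b_3|),\qquad h_k=\tilde x(Hx_k+b^k)-x_k,\qquad u_k=b^k-Hh_k .$$

The law of $b^k$ is the Gaussian law conditioned on an event of probability $1/2$. Hence $\|h_k\|_{L^2}\le1/(2s)$, and for all $k,l$,

$$\|h_k-h_l\|_{L^2}\le1/s,\qquad\|u_k-u_l\|_{L^2}\le2+1/s\le3/s. \tag{18}$$

Almost surely, $Ku_k\in A(x_k+h_k)$. Writing $\Delta$ for the increment from $k$ to $k+1$, monotonicity gives

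$$\langle\Delta x+\Delta h,K\Delta u\rangle\ge0 .$$

Here $\Delta x=a\mathbf e_2-2\epsilon_kfd$ and $K^*d=\mathbf e_3$, while

$$\langle\mathbf e_3,\Delta u\rangle=2\epsilon_k|b_3|-s\langle\mathbf e_3,\Delta h\rangle .$$

Therefore

$$4f|b_3|\le a\langle K^*\mathbf e_2,\Delta u\rangle+2fs\|\Delta h\|+\|K\|\|\Delta h\|\|\Delta u\| .$$

Sum over $k=0,\dots,n-1$. The first term on the right telescopes. Taking expectations, using (18) and dividing by $nf$, we find

$$4\sqrt{2/\pi}\le\frac{3a\|K\|}{nfs}+2+\frac{3\|K\|}{fs^2}\le\frac12+2+\frac12=3 .$$

This is false, since $4\sqrt{2/\pi}>3.19$.

(ii): We first show that, on $\mathcal C_K$, the third coordinate is a nonexpansive function of the first two. For two points $tx_k$ and $t'x_l$, set

$$E=a\,\|(n(t-t'),\,tk-t'l)\| .$$

Then $na|t-t'|\le E$ and $at|k-l|\le2E$. Hence

$$f\|d\|\,|t\epsilon_k-t'\epsilon_l|\le\frac a{10}\big(2t|k-l|+|t-t'|\big)\le\frac E2 .$$

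The first two coordinates of $tx_k-t'x_l$ thus have norm at least $E/2$, and the third has modulus at most $E/2$.

Let $\varrho=10^4\mu^2s^{-3}$. Extend the resulting function to a nonexpansive map $\Phi:\mathbb R^2\to[-\varrho,\varrho]$, and take $G_1=\{1,2\}$ and $G_2=\{3\}$. Let $P_1$ be the projection onto the disk of radius $\varrho$. Let $P_2$ be $s\Phi$ evaluated at the first two data coordinates. This map is constant in the third coordinate, so it is a proximity operator in that variable.

The corresponding triangular estimator has risk at most $2\nu^2+2\nu^2$ at noise level $\nu$. In particular, $R_{\mathcal C_K}(1)\le4$. Proposition 3.6, with $\tau=1/5$ and $\delta=s/20$, gives a fixed point map with risk at most $(2\sqrt{1.04}+0.1)^2<5$. Convergence follows from Section 2.2. $\square$

**Remark 4.2.** For $K=H^*$, the class has radius at most $10^4s^{-5}$, so the bound of Corollary 3.8(i) is $O(1+\log(1/s))$. Every matched method has risk above $1/(8s^2)$. Thus Theorem 3.7 and Corollary 3.8(i) are false with the exact adjoint, even after multiplication by any constant. Theorem 4.1(i) also covers plug-and-play schemes with firmly nonexpansive denoisers, since these are resolvents of monotone operators.

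**Remark 4.3.** Theorem 4.1 allows nonsymmetric $KH$. It shows that, for a given $D$, every invertible $K$ with

$$\operatorname{cond}(K)\le10^{-2}(Ds^3)^{1/2}$$

has risk above $1/(8s^2)$ on some star-shaped class of radius at most $D$ and minimax risk at most $4$. An invertible backprojector that avoids this loss on all such classes must therefore have a condition number growing polynomially with the signal-to-noise ratio. For this $H$, condition (15) shows that polynomial growth suffices to attain (16). We have not optimized the exponents.

## 5. Conclusion

For finite-dimensional problems with white Gaussian noise, a suitable unmatched backprojector and a convex penalty make PGA minimax within a logarithmic factor on every compact star-shaped class. The exact adjoint does not have this property: on some such classes it loses a factor of order $\operatorname{cond}(H)^2$, whatever the convex penalty. The mismatch helps by giving the well observed components enough weight for a convex penalty to express nonlinear dependencies on them.

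Two questions remain. One is to identify structured classes for which the penalty can be learned and its proximity operator evaluated efficiently. The other is whether a backprojector adapted to the class itself can be both nearly optimal and better conditioned.
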